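# How Many Witness Points Does Locally Stable Kernel-Guided Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrjou, Jitkrittum, Muandet and Schölkopf guide an implicit generative model with trainable witness points, and they argue that training the points greatly reduces the number needed. We determine how large this reduction can be. We consider a smooth, realizable generator with $d$ parameters, identifiable to first order, that descends the population witness loss. The witness points lie in a compact convex subset of $\mathbb R^n$. They may follow any time-invariant rule that has a compact convex memory and is continuous uniformly in the scale of the error. We ask for local exponential stability from every initial memory state.

Every rule that sees only the loss needs $d$ points, the same as frozen points. For rules that also see the sign of the witness function, the optimal number lies between $r$ and $2r$, where $r$ is the least number of points whose witness values and gradients identify the linearized model. It is never below $(d+1)/(n+1)$. On a large enough domain we compute it exactly for Gaussian generators. It is $\ell+1$ for latent dimension $\ell$ and a Gaussian kernel, in every data dimension. It is $2n-1$ for a full covariance and a quadratic kernel, although there $r=n$.

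## 1 Introduction

Adversarial training compares a generator with the data through a limited supply of test functions. If there are too few, the generator can pass every test and still be wrong. A natural remedy is to let the tests move toward the current error. Mehrjou et al. [1] do this with *witness points*, at which the kernel mean embeddings of the model and the data are compared. They state a local stability guarantee, argue that trained points can be far fewer than random projections, and suggest that a single point can learn several modes. This raises the question of how few witness points can carry a stability guarantee when they are trained in the best possible way.

**Previous work.** For suitable analytic kernels, one random witness point almost surely separates two *fixed* distributions [2], and optimizing its location improves test power [3]. A generator, however, adapts to the points. For analytic families with $d$ parameters, $2d+1$ generic fixed measurements separate all distinguishable pairs at once [4, 5]. Neyshabur et al. [6] train against fixed random projections. Local stability [7] and its failure [8, 9] have been studied for particular training dynamics. Ullrich [10] proves a Borsuk–Ulam bound for adaptive measurements, but these are arbitrary continuous functionals, selected with no continuity requirement, and logarithmically many suffice. We know of no earlier bound on the number of witness points that covers all continuous ways of training them.

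We borrow two ideas. The use of degree to rule out continuous stabilization comes from control theory [11, 12]. Our constructions use the doubling argument of Blekherman and Teitler [13] and the regular cancellations of Buczyński and Michałek [14], both introduced to bound tensor rank. Rank does not settle our question: every symmetric $n\times n$ matrix has rank at most $n$, yet the corresponding model needs $2n-1$ witness points.

**Our contribution.** After fixing a smooth, first-order identifiable model (Section 2), we define its *witness number* $\kappa$. This is the least number of points with which a continuous optimizer makes the witness loss locally exponentially stabilizing. We prove that optimizers driven by the loss need $d$ points, and we determine $\kappa$ within a factor of two for every such model (Section 3). We also show that the dynamics of [1], with the witness loss alone and fewer than $d$ nondegenerate points, converges to a wrong distribution from almost every nearby start. Finally, we find $\kappa$ exactly for three Gaussian families (Section 4). These show that the general lower bounds are attained and that the factor two cannot be reduced.

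## 2 Background

Let $P$ be the data distribution and $Q_\theta$, $\theta\in\mathbb R^d$, the distribution of the generator. We take $d\ge2$ and assume realizability, with coordinates chosen so that $Q_0=P$. Witness points range over a compact convex set $X\subset\mathbb R^n$ with nonempty interior.

**Unnormalized mean embedding (UME).** For a kernel $k$, put $\mu_P(v)=\mathbb E_{x\sim P}\,k(x,v)$. The *witness function* is $w_\theta=\mu_P-\mu_{Q_\theta}$. The squared UME at $V=(v_1,\dots,v_J)$ is
$$U(\theta,V)=\frac1J\sum_{j=1}^J w_\theta(v_j)^2 .$$
We linearize at the target by setting
$$\varphi(v)=\nabla_\theta w_\theta(v)\big|_{\theta=0},\qquad f_\theta=\langle\theta,\varphi\rangle,\qquad W=\{f_\theta:\theta\in\mathbb R^d\}.$$

**Assumption 1.** The function $w_\theta(v)$ is smooth for $\theta$ near $0$ and $v\in\mathbb R^n$. The $d$ components of $\varphi$ are linearly independent on $X$.

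This assumption is in force throughout. Writing $\|\cdot\|$ for the $C^2(X)$ norm, it gives
$$\|f_\theta\|\asymp|\theta|,\qquad \|w_\theta-f_\theta\|=O(|\theta|^2).\tag{1}$$

Let $r$ be the least number of points of $X$ at which values and gradients determine every $f\in W$. Then $d/(n+1)\le r\le d$. For algebraic features, Terracini's lemma identifies $r$ with the generic rank.

**GLOCAD.** In the algorithm of [1], the generator descends $\mathcal D+\lambda U$, where $\mathcal D$ is a global discrepancy, and the witness points ascend $U$. A nondegenerate $\mathcal D$ is locally stabilizing on its own, and we do not dispute stability in that case. To measure what the witness points contribute, we study $\lambda=\infty$, where only $U$ remains. This case is also simulated in [1]. Remark 1 treats large finite $\lambda$.

## 3 Adversarial Training with Few Witness Points

### 3.1 Witness Optimizers

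A *witness optimizer with $J$ points* consists of

- a nonempty compact convex set of states $\mathcal S\subset\mathbb R^N$, with $N$ arbitrary;
- a continuous readout $V:\mathcal S\to X^J$;
- an update $F(w,s)\in\mathcal S$, defined for $0<\|w\|\le1$ and $s\in\mathcal S$.

We require continuity relative to the size of the error. For each $\varepsilon>0$ there must be $\delta>0$ such that
$$\|w-w'\|\le\delta\|w\|,\quad |s-s'|\le\delta\quad\Longrightarrow\quad|F(w,s)-F(w',s')|\le\varepsilon.\tag{2}$$
No continuity at $w=0$ is needed, so the optimizer may normalize $w$. Training proceeds by
$$s_{t+1}=F(w_{\theta_t},s_t),\qquad \theta_{t+1}=\theta_t-\gamma\nabla_\theta U(\theta_t,V(s_{t+1})),\tag{3}$$
and stops if $\theta_t=0$. As in [1], the points are held fixed when the generator's gradient is taken.

The optimizer *stabilizes* the model if there are $\gamma,C>0$ and $q\in(0,1)$ such that $|\theta_t|\le Cq^t|\theta_0|$ for all sufficiently small $\theta_0$ and all $s_0\in\mathcal S$. The requirement on every $s_0$ mirrors [1], where stability is asserted for every position of the witness points. The **witness number** $\kappa$ is the least $J$ for which a stabilizing optimizer exists.

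An optimizer is *sign-blind* if $F(-w,s)=F(w,s)$. Let $\kappa_{\rm sb}$ be the least $J$ for such optimizers.

**Example 1.** Any optimizer that sees $w$ only through the function $U(\theta,\cdot)$ is sign-blind. This includes projected gradient ascent with any fixed number of inner steps, with or without momentum, and the same methods with gradients divided by $\|w\|^2$.

### 3.2 Witness Points with Signed Anchors

Define
$$\Phi(c,V)=\sum_{j=1}^Jc_j\varphi(v_j).$$
We call weights $c_j\in\mathbb R$ and anchors $u_j\in\operatorname{int}X$ *balanced* if they form a zero of $\Phi$ at which $d\Phi$ is surjective. This is a regular cancellation in the sense of [14]. Equivalently:

- **(B1)** $\sum_jc_jf_\theta(u_j)=0$ for all $\theta$.
- **(B2)** If $f_\theta(u_j)=0$ and $c_j\nabla f_\theta(u_j)=0$ for all $j$, then $\theta=0$.

> **Algorithm 1: Signed anchors**
>
> **Input:** balanced $(c_j,u_j)_{j\le J}$ and small $\varepsilon,\gamma>0$.
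>
> **While** $w_\theta\neq0$:
> 1. $v_j\leftarrow u_j+\varepsilon c_j\nabla w_\theta(u_j)/\|w_\theta\|$ for every $j$.
> 2. $\theta\leftarrow\theta-\gamma\nabla_\theta U(\theta,V)$.

Each point climbs $w$ or $-w$ according to a sign fixed in advance. A point that climbs $w^2$ stops as soon as the generator makes its witness value zero. A signed point still responds to the slope there.

One balanced configuration is always available. Take $r$ interior points whose values and gradients determine $W$, and use each twice, with weights $+1$ and $-1$. If $\varphi$ is analytic, almost every choice of the $r$ points works.

### 3.3 Stability Analysis

**Theorem 1.** *Under Assumption 1, $\kappa_{\rm sb}=d$. This value is attained by frozen points.*

**Theorem 2.** *Under Assumption 1,*
$$\max\Big\{r,\ \frac{d+1}{n+1}\Big\}\le\kappa\le\min\{2r,\ d\}.$$
*Algorithm 1 stabilizes the model for every balanced configuration, for small enough $\varepsilon$ and then small enough $\gamma$.*

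*Proof idea—* A stabilizing optimizer cannot come to rest while a small nonzero error vanishes at all its points. After smoothing, its rest states over the sphere of error directions form a closed manifold $M$. The direction of the linearized generator gradient maps $M$ onto that sphere with odd degree. This map factors through $\Phi$, which gives the lower bounds on $\kappa$. For a sign-blind optimizer, $M$ has an antipodal symmetry, and a Borsuk–Ulam argument gives $J\ge d$. The full proofs are in Appendix A.

These proofs do not use the kernel structure, and the value in Theorem 1 does not depend on $n$. We may therefore let $v_j$ also contain the weights of a smooth encoder, ranging over a compact convex set. Training such an encoder on the same loss, however large it is, does not bring the count below $d$.

**Remark 1 (finite $\lambda$).** Suppose the generator descends $U+\lambda^{-1}\mathcal D$, with $|\nabla\mathcal D|=O(|\theta|)$. All our lower bounds on $\kappa$ and $\kappa_{\rm sb}$ also hold for optimizers that stabilize with the same $\gamma,C,q$ for all large $\lambda$ (Lemma A.3). Below these bounds, any guarantee deteriorates as the global term loses weight.

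A rule with a clock, such as one that scans the domain from a prescribed start, falls outside our definition. For these rules the same numbers reappear as a delay.

**Proposition 3.** *Suppose step $t$ of the generator uses the $J$ points $V_t(w_{\theta_0},\dots,w_{\theta_t})$, where each $V_t$ is jointly continuous in the relative sense of (2). If $JT<\kappa$, then*
$$\limsup_{\theta_0\to0}\frac{|\theta_T|}{|\theta_0|}\ge1.$$
*If each $V_t$ is unchanged when all its arguments change sign, the same holds whenever $JT<d$.*

The results so far concern the worst initialization. For the dynamics of [1], failure is typical.

**Proposition 4.** *Let $J<d$ and $\tau\ge0$. Let $V^0$ consist of interior points with linearly independent $\varphi(v_j^0)$. Every trajectory of*
$$\dot\theta=-\nabla_\theta U,\qquad\dot V=\tau\nabla_VU$$
*that starts close enough to $(0,V^0)$ converges. For almost every such start, its limit satisfies $Q_{\theta_\infty}\ne P$.*

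*Proof idea—* The witness values decay exponentially, and both players stop with them. The limit is a $C^1$ function of the start, and reaching the target imposes $d-J$ independent conditions on it. See Appendix C.

The stability proof in [1, Appendix B] computes the generator block of the Jacobian for $U$ with one witness point. That block has rank at most one. Proposition 4 shows that the directions it misses are not repaired by training the point.

## 4 Gaussian Examples

In the first two examples, $k(x,v)=e^{-|x-v|^2/2}$. Other bandwidths follow by rescaling. For a covariance $\Sigma$ of rank $\ell$, put
$$\mathcal E(m,\Sigma)=\{v:(v-m)^\top(I+\Sigma)^{-1}(v-m)\le\ell+1\}.$$
All proofs for this section are in Appendix B.

**Single Gaussian.** An injective affine generator with $\ell$ Gaussian latent variables produces $\mathcal N(m,\Sigma)$ with $\operatorname{rank}\Sigma=\ell$. Let $\theta$ be any smooth chart of these pairs $(m,\Sigma)$ around the target $(m_0,\Sigma_0)$.

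**Theorem 5.** *If $1\le\ell\le n$ and $X\supset\mathcal E(m_0,\Sigma_0)$, then*
$$\kappa=\ell+1,\qquad\kappa_{\rm sb}=n(\ell+1)-\tfrac12\ell(\ell-1).$$

The optimal count thus depends only on the latent dimension. Rules driven by the loss pay an extra factor of order $n$.

**Mixture of Gaussians.** Let $Q=\sum_{i=1}^K\pi_i\,\mathcal N(m_i,\Sigma_i)$ with known positive weights. The means are trainable, and so are the covariances, which have fixed ranks $\ell_i\ge0$.

**Theorem 6.** *Fix the weights and the target covariances. Suppose the target means are sufficiently far apart and $X$ contains the ellipsoid $\mathcal E$ of each target component. Then Assumption 1 holds and $\kappa\le\sum_i(\ell_i+1)$. If also $n+1\ge\sum_i\big(1+\frac12\ell_i(\ell_i+1)\big)$, then*
$$\kappa=\sum_{i=1}^K(\ell_i+1)=\Big\lceil\frac{d+1}{n+1}\Big\rceil.$$

For $K\le n$ separated point masses this gives $\kappa=r=K$, exactly one point per mode. The two-mode experiment in [1] has $d=2$ and $n=1$. Theorem 2 shows that no witness optimizer stabilizes it with a single point.

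**Trainable projections.** Let $k(x,v)=\langle x,v\rangle^2$, $Q=\mathcal N(0,\Sigma)$ and $\theta=\Sigma_0-\Sigma$, with $\Sigma_0$ positive definite. Then $w_\theta(v)=v^\top\theta v$, so a witness point compares the two distributions along one axis.

**Theorem 7.** *If $n\ge2$ and $0\in\operatorname{int}X$, then*
$$r=n,\qquad\kappa=2n-1,\qquad\kappa_{\rm sb}=\tfrac12n(n+1).$$

*Proof idea—* Consider gradients $\sum_jc_jv_jv_j^\top$ with one positive and $n-1$ negative eigenvalues. Each needs $n-1$ negative weights. As the positive eigendirection ranges over projective space, continuity forces $n$ weights to be positive simultaneously somewhere.

## 5 Conclusion

Within the continuous optimizers considered here, training witness points on their own loss never lowers the number needed for local stability. Using the sign of the witness function can lower it, by a factor that is always less than $n+1$ and equals $n$ for at most $n$ separated point masses. All our results are local and use population gradients. The constructions may depend on the linearized model, and discontinuous rules such as exact global maximization are not covered. It remains open whether memory ever lowers the witness number.

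---

# Supplementary

## A Stability Analysis

### A.1 Stabilizing Rules

**Lemma A.1.** *Let $V$ be a continuous map from $\{f\in W:\|f\|=1\}$ to $X^J$, such that no $f$ vanishes at all the points of $V(f)$. Then $V$ has a uniformly continuous extension to the unit sphere of $C^2(X)$. For any such extension, the optimizer with $\mathcal S=X^J$, identity readout and $F(w,s)=V(w/\|w\|)$ stabilizes the model.*

*Proof.* Extend $V$ continuously to $W$ by Tietze's theorem, followed by the nearest-point projection onto $X^J$. Precompose with a bounded linear projection $C^2(X)\to W$. The result is uniformly continuous on bounded sets, because $W$ has finite dimension.

Now take any uniformly continuous extension. Condition (2) holds because
$$\Big\|\frac{w}{\|w\|}-\frac{w'}{\|w'\|}\Big\|\le\frac{2\|w-w'\|}{\|w\|}.$$
By compactness there is $a>0$ with $\sum_jf_\theta(v_j)^2\ge2a|\theta|^2$ at the points $V(f_\theta/\|f_\theta\|)$. By (1) and uniform continuity, for small $\theta$ the same sum is at least $a|\theta|^2$ at the points $V(w_\theta/\|w_\theta\|)$. Moreover,
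$$\nabla_\theta U=\frac2J\sum_jf_\theta(v_j)\varphi(v_j)+O(|\theta|^2).$$
Hence $\langle\theta,\nabla_\theta U\rangle\ge(a/J)|\theta|^2$ and $|\nabla_\theta U|\le C|\theta|$ near $0$. It follows that
$$|\theta_{t+1}|^2\le(1-2\gamma a/J+\gamma^2C^2)|\theta_t|^2,$$
which is a contraction for small $\gamma$. ∎

**Lemma A.2.** *For a balanced configuration and small $\varepsilon$, the rule $v_j(f)=u_j+\varepsilon c_j\nabla f(u_j)$ satisfies the hypothesis of Lemma A.1.*

*Proof.* The points lie in $X$ for small $\varepsilon$. Suppose that $\varepsilon_i\to0$ and that unit vectors $f_i\in W$ vanish at all their points. Pass to a subsequence with $f_i\to f$. Then $\|f\|=1$ and $f(u_j)=0$ for every $j$. By (B1) and Taylor's formula,
$$0=\sum_jc_jf_i(v_j(f_i))=\varepsilon_i\sum_jc_j^2|\nabla f_i(u_j)|^2+O(\varepsilon_i^2).$$
Dividing by $\varepsilon_i$ and taking the limit gives $c_j\nabla f(u_j)=0$ for every $j$. This contradicts (B2). ∎

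The same formula is uniformly continuous on the whole unit sphere of $C^2(X)$, so Algorithm 1 stabilizes the model. The condition defining $r$ is open, so the $r$ points can be taken in the interior of $X$. Doubling them gives $\kappa\le2r$.

Next choose $d$ points at which the vectors $\varphi(v_j)$ form a basis. Lemma A.1 with constant $V$ gives $\kappa\le\kappa_{\rm sb}\le d$.

### A.2 Rest States

Call a pair $(f,s)\in W\times\mathcal S$ with $0<\|f\|\le1$ *stalled* if $F(f,s)=s$ and $f(v_j(s))=0$ for all $j$.

**Lemma A.3.** *A stabilizing optimizer has no stalled pair with $\|f\|$ sufficiently small. The same holds in the setting of Remark 1.*

*Proof.* Otherwise take a sequence of stalled pairs $(f_{\theta_0},s_0)$ with $\rho=|\theta_0|\to0$, and start (3) at $(\theta_0,s_0)$. We claim that for each fixed $t$,
$$\theta_t-\theta_0=o(\rho),\qquad s_t-s_0=o(1).$$
This is clear for $t=0$. If it holds at time $t$, then (1) gives $\|w_{\theta_t}-f_{\theta_0}\|=o(\|f_{\theta_0}\|)$. By (2),
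$$s_{t+1}=F(f_{\theta_0},s_0)+o(1)=s_0+o(1).$$
The readout is uniformly continuous and $|\nabla f_{\theta_0}|=O(\rho)$, so
$$w_{\theta_t}(v_j(s_{t+1}))=f_{\theta_0}(v_j(s_0))+o(\rho)=o(\rho).$$
The next generator step is therefore $o(\rho)$, which proves the claim. Choosing $t$ with $Cq^t<1$ contradicts stability.

For Remark 1, also let $\lambda\to\infty$, choosing for each $\lambda$ a stalled pair inside its neighborhood of stability. The global term adds $O(\rho/\lambda)=o(\rho)$ to each step, so the same induction applies. ∎

From now on, homology and cohomology have coefficients in $\mathbb Z/2$, and $\mathbb S^{m}$ denotes the unit sphere of dimension $m$.

**Lemma A.4.** *Suppose an optimizer with $J$ points satisfies the conclusion of Lemma A.3. Let $\psi=(\psi_1,\dots,\psi_{d'})$ consist of $d'\ge2$ linearly independent functions in $W$. Then there are a closed $(d'-1)$-manifold $M$ and continuous maps $c:M\to\mathbb R^J$ and $V:M\to X^J$ such that*
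$$G=\sum_jc_j\psi(v_j)$$
*never vanishes and $g=G/|G|:M\to\mathbb S^{d'-1}$ has odd degree.*

*If the optimizer is sign-blind, $M$ can be given a free involution under which $c$ is odd. The double cover $M\to M/\pm$ is then pulled back from $\mathbb S^{d'-1}\to\mathbb{RP}^{d'-1}$ along a map of odd degree.*

*Proof.* Fix a small $\rho>0$, and let $\Pi$ be the nearest-point projection onto $\mathcal S$. On $\mathbb S^{d'-1}\times\mathbb R^N$ define
$$h(u,s)=s-F(\rho\langle u,\psi\rangle,\Pi s),\qquad v_j=v_j(\Pi s),\qquad c_j=\langle u,\psi(v_j)\rangle.$$
At a zero of $h$ we have $s\in\mathcal S$. There are no stalled pairs at this scale, so $c\ne0$ there. Since $h(u,s)-s$ is bounded, the sets $\{|h|\le\delta\}$ are compact. Hence $c\neq0$ on $\{|h|\le\delta\}$ for some $\delta>0$.

By smooth approximation and Sard's theorem, choose a smooth $\tilde h$ with $|\tilde h-h|\le\delta$ that has $0$ as a regular value. Then $M=\tilde h^{-1}(0)$ is a closed $(d'-1)$-manifold on which $c\ne0$.

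Let $u$ be a regular value of the projection $M\to\mathbb S^{d'-1}$. All zeros of $\tilde h(u,\cdot)$ are then nondegenerate. This map is a bounded perturbation of the identity of $\mathbb R^N$, so it has degree one and an odd number of zeros. The projection therefore has odd degree.

On $M$ we have $\langle u,G\rangle=|c|^2>0$. Thus $G\ne0$, and the normalized segment from $u$ to $G$ is a homotopy from the projection to $g$.

In the sign-blind case $h$ is even in $u$. Carry out the approximation on $\mathbb{RP}^{d'-1}\times\mathbb R^N$, so that $\tilde h$ is even as well. Then $(u,s)\mapsto(-u,s)$ is a free involution of $M$ that negates $c$. The same count of zeros shows that $M/\pm\to\mathbb{RP}^{d'-1}$ has odd degree. ∎

### A.3 Two Topological Lemmas

Both facts are standard, and we include their short proofs. The first is a cohomological form of a consequence of Fan's lemma [15].

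**Lemma A.5.** *Let $\tilde Y\to Y$ be a double cover with characteristic class $\alpha\in H^1(Y)$. Suppose $\alpha^\nu\ne0$, where $\nu\geq1$. Then every odd continuous map $b:\tilde Y\to\mathbb R^J\setminus\{0\}$ has at least $\nu+1$ nonzero coordinates at some point.*

*Proof.* Otherwise $b/|b|_1$ maps equivariantly into the $(\nu-1)$-skeleton of the boundary of the cross-polytope. Then $\alpha$ is pulled back from the antipodal quotient of that skeleton. This quotient has dimension less than $\nu$, so $\alpha^\nu=0$. ∎

**Lemma A.6.** *Let $M$ be a closed $m$-manifold and let $g:M\to\mathbb S^m$ have odd degree. Let $p:\Omega\to Y$ be an open tubular neighborhood of a submanifold $Y\cong\mathbb{RP}^\nu$ of $\mathbb S^m$. Pull the cover $\mathbb S^\nu\to Y$ back to $M'=g^{-1}(\Omega)$ along $p\circ g$. Its class $\alpha$ satisfies $\alpha^\nu\neq0$.*

*Proof.* Let $\beta\in H^\nu(\Omega)$ be the pullback of the top class of $Y$, so that $\beta\neq0$ and $\alpha^\nu=g^*\beta$. By Poincaré duality there is $\zeta\in H_c^{m-\nu}(\Omega)$ such that $\beta\smile\zeta$ generates $H_c^m(\Omega)$. Its extension by zero generates $H^m(\mathbb S^m)$, and so has nonzero pullback to $M$. The map $g:M'\to\Omega$ is proper, and this pullback is the extension by zero of $g^*\beta\smile g^*\zeta$. Hence $g^*\beta\ne0$. ∎

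### A.4 Lower Bounds

*Proof of Theorem 1.* The upper bound is in Section A.1. For the lower bound, apply the sign-blind part of Lemma A.4 with $\psi=\varphi$. A map of odd degree pulls the top class of $\mathbb{RP}^{d-1}$ back to a nonzero class. Hence the cover $M\to M/\pm$ has $\alpha^{d-1}\ne0$. The map $c$ is odd and nowhere zero, so Lemma A.5 gives $J\ge d$. ∎

*Proof of Theorem 2.* The upper bounds are in Section A.1. Apply Lemma A.4 with $\psi=\varphi$ to a stabilizing optimizer with $J$ points.

The map $g$ is onto and $\Phi(\mathbb R^J\times X^J)$ is a cone, so this cone is all of $\mathbb R^d$. By Sard's theorem, $d\Phi$ is surjective at some $(c,V)\in\mathbb R^J\times X^J$. Its image lies in the span of the vectors $\varphi(v_j)$ and $\partial_i\varphi(v_j)$. Values and gradients at these $J$ points therefore determine $W$, and $J\ge r$.

Next, $g$ factors through
$$O=\{(c,V)\in\mathbb S^{J-1}\times\mathbb R^{nJ}:\Phi(c,V)\ne0\}$$
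by way of $(c/|c|,V)$. Hence $H_{d-1}(O)\ne0$. The manifold $O$ has dimension $J(n+1)-1$ and no compact component. Its homology therefore vanishes in that dimension and above [16, Proposition 3.29]. This gives $d-1\le J(n+1)-2$, as required. ∎

*Proof of Proposition 3.* For small $\rho>0$, consider the continuous map
$$f\mapsto\big(V_t(\rho f,\dots,\rho f)\big)_{0\le t<T}\in X^{JT}$$
on the unit sphere of $W$. If $JT<\kappa$, Lemma A.1 shows that some $f$ vanishes at all its $JT$ points. In the sign-blind case, the vector of values of $f$ at these points is odd in $f$. The Borsuk–Ulam theorem then gives such an $f$ whenever $JT<d$.

Choose $\theta_0$ with $f_{\theta_0}=\rho f$, and let $\rho\to0$. We argue inductively as in Lemma A.3. If $\theta_i=\theta_0+o(\rho)$ for all $i\le t$, the points used at step $t$ are within $o(1)$ of $V_t(\rho f,\dots,\rho f)$. Their witness values are then $o(\rho)$, and so is the step. Thus $\theta_T=\theta_0+o(\rho)$. ∎

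## B Derivations for the Gaussian Examples

In each example, the value of $\kappa_{\rm sb}$ follows from Theorem 1.

### B.1 Single Gaussian

The mean embedding is
$$\mu_Q(v)=\det(I+\Sigma)^{-1/2}\exp\big(-\tfrac12(v-m)^\top(I+\Sigma)^{-1}(v-m)\big).$$
Rotate so that $\Sigma_0$ has range $\mathbb R^\ell\times\{0\}$, and write
$$(x,y)=(I+\Sigma_0)^{-1/2}(v-m_0)\in\mathbb R^\ell\times\mathbb R^{n-\ell}.$$
Tangent vectors at $\Sigma_0$ to the covariances of rank $\ell$ are the symmetric matrices with zero lower right block. Differentiating $\mu_Q$ shows that $W$ consists of the functions $\mu_P\cdot p$ with
$$p(x,y)=a^\top x+x^\top Bx-\operatorname{tr}B+y^\top(b+Cx).\tag{4}$$
Here $B$ is symmetric, and $(a,b,B,C)$ is an invertible linear function of the tangent vector. Thus Assumption 1 holds, with $d=n(\ell+1)-\ell(\ell-1)/2$.

**Upper bound.** Let $x_0,\dots,x_\ell$ be the vertices of a centered regular simplex with $|x_j|^2=\ell$. The uniform distribution on them has mean zero and identity covariance. This is the classical cubature rule of degree two [17].

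Take anchors $u_j$ with coordinates $(x_j,0)$, and weights $c_j=1/\mu_P(u_j)$. By (4), $\sum_jp(x_j,0)=0$, which is (B1).

If $\mu_Pp$ and its gradient vanish at the anchors, so does $\nabla p(x,0)=(a+2Bx,\ b+Cx)$. An affine map that vanishes on the vertices of a simplex is zero, so $p=0$. This is (B2), and hence $\kappa\le\ell+1$. The construction also works for $\ell=0$, with one anchor at the mean.

**Lower bound.** Put $z=(1,x)\in\mathbb R^{\ell+1}$. The polynomials (4) with $b=0$ and $C=0$ are exactly the forms $z^\top Az$ with $A$ symmetric and traceless. Write $A^\circ$ for the traceless part of a matrix $A$. Apply Lemma A.4 with $\psi(v)=\mu_P(v)(zz^\top)^\circ$. Then $G=Z^\circ$, where
$$Z=\sum_{j=1}^Jc_j\,\mu_P(v_j)\,z_jz_j^\top.$$

The normalized matrices $(\xi\xi^\top)^\circ$ with $|\xi|=1$ form a copy $Y$ of $\mathbb{RP}^\ell$. Apply Lemma A.6 with a thin tube around $Y$. It gives an open set $M'$ with a double cover on which $\xi$ is a continuous odd map, and $\alpha^\ell\ne0$.

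Multiply $Z$ by a positive continuous function so that $|Z^\circ|=|(\xi\xi^\top)^\circ|$. If the tube is thin enough, then on $M'$
$$Z=\xi\xi^\top+tI+R,\qquad\|R\|_{\rm op}<\tfrac14,$$
where $t=(\operatorname{tr}Z-1)/(\ell+1)$ is continuous.

Suppose $J\le\ell$. Then $Z$ is singular, so at each point either $|t|<\frac14$ or $|t+1|<\frac14$. These conditions split $M'$ into two disjoint open sets, and $\alpha^\ell\neq0$ on at least one of them.

- On the first set, $\xi^\top Z\xi>0$. Hence $(\langle z_j,\xi\rangle)_{j\le J}$ is an odd, nowhere zero map with at most $\ell$ coordinates.
- On the second set, $Z$ is negative definite on $\xi^\perp$, so the projections of the $z_j$ span $\xi^\perp$. If this set is nonempty, then $J=\ell$, and $\det(z_1,\dots,z_\ell,\xi)$ is an odd, nowhere zero map with one coordinate.

Either case contradicts Lemma A.5, which requires $\ell+1\ge2$ nonzero coordinates. This proves Theorem 5. ∎

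### B.2 Mixture of Gaussians

Let $\varphi_i$ be the feature map of the $i$th target component translated to mean zero. Its entries are polynomials times a Gaussian. With $m_i$ denoting the target means,
$$\varphi(v)=\big(\pi_i\varphi_i(v-m_i)\big)_{i\le K}.$$
Assign $\ell_i+1$ points to component $i$, and record their positions relative to $m_i$. Let the minimum distance between the means tend to infinity. In these coordinates, $\Phi$ converges in $C^1$ on compact sets to the product of the $K$ single-component maps, scaled by the $\pi_i$.

By Section B.1, this product has a zero with surjective differential, whose points lie in the interiors of the ellipsoids. Restrict to a $d$-dimensional affine slice through this zero on which the differential is invertible. The inverse function theorem shows that every map sufficiently close in $C^1$ has a nearby zero with surjective differential.

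For large separation we therefore have a balanced configuration in $\operatorname{int}X$. Condition (B2) gives the linear independence in Assumption 1, and Theorem 2 gives $\kappa\le L:=\sum_i(\ell_i+1)$.

Put $D=\sum_i\big(1+\frac12\ell_i(\ell_i+1)\big)$. Summing the dimensions of the components gives $d=(n+1)L-D$. If $D\le n+1$, Theorem 2 gives
$$\kappa\ge\frac{d+1}{n+1}=L-\frac{D-1}{n+1}>L-1.$$
This proves Theorem 6. ∎

### B.3 Trainable Projections

Here $\varphi(v)=vv^\top$. The value and gradient of $v^\top\theta v$ both vanish at $u$ exactly when $\theta u=0$. A basis of $\mathbb R^n$ therefore determines $\theta$. Fewer than $n$ points miss $\theta=zz^\top$, where $z\neq0$ is orthogonal to all of them. Hence $r=n$.

**Upper bound.** Let $e_1,\dots,e_n$ be the standard basis and let $a>0$ be small. Use each of $ae_1,\dots,ae_{n-1}$ twice, with weights $\pm1$. Use $ae_n$ once, with weight $0$. Condition (B1) is immediate. The hypotheses of (B2) give $\theta e_i=0$ for $i<n$ and $\theta_{nn}=0$, so $\theta=0$ by symmetry. Thus $\kappa\le2n-1$.

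**Lower bound.** Lemma A.4 with $\psi=\varphi$ gives $G=\sum_jc_jv_jv_j^\top$ on $M$. Apply Lemma A.6 to
$$Y=\{(2\xi\xi^\top-I)/\sqrt n:|\xi|=1\}\cong\mathbb{RP}^{n-1}.$$
Choose the tube so thin that, throughout $M'$, we have $\xi^\top G\xi>0$ and $G$ is negative definite on $\xi^\perp$.

Since $\sum_jc_j\langle v_j,\xi\rangle^2>0$, the odd map
$$b=\big(\max(c_j,0)\,\langle v_j,\xi\rangle\big)_{j\le J}$$
is nowhere zero on the double cover of $M'$. By Lemma A.5, there is a point where $b$ has at least $n$ nonzero coordinates. At that point at least $n$ of the weights $c_j$ are positive.

At the same point, at least $n-1$ weights are negative. Otherwise some nonzero $\eta\in\xi^\perp$ would be orthogonal to every $v_j$ of negative weight, and then $\eta^\top G\eta\ge0$. Hence $J\ge2n-1$, which proves Theorem 7. ∎

## C Limits of the GLOCAD Dynamics

We prove Proposition 4. Put $e=(w_\theta(v_j))_{j\le J}$. Let $y\in\mathbb R^{d-J}$ be the component of $\theta$ orthogonal to all the vectors $\varphi(v_j^0)$, and put $z=(y,V)$. At $(0,V^0)$ the matrix $\partial(e,y)/\partial\theta$ is invertible, so $(e,z)$ are smooth local coordinates.

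The vector field is linear in $e$ with smooth coefficients. It therefore has the form
$$\dot e=-A(e,z)e,\qquad\dot z=B(e,z)e,$$
where
$$A_{ij}=\frac2J\Big(\langle\nabla_\theta w_\theta(v_i),\nabla_\theta w_\theta(v_j)\rangle-\tau\,\mathbf 1_{i=j}\,|\nabla_vw_\theta(v_i)|^2\Big).$$
At $(0,V^0)$ this is a positive definite Gram matrix. Hence $A\succeq aI$ on a neighborhood, for some $a>0$.

While a trajectory remains in this neighborhood,
$$|e(t)|\le\exp(-at)|e(0)|,\qquad|z(t)-z(0)|=O(|e(0)|).$$
Trajectories that start close enough thus never leave, and they converge to a point $(0,z_\infty)$.

We next show that $z_\infty$ is a $C^1$ function of the start. Let $(\delta e,\delta z)$ solve the variational equation with an initial value of unit length. For some constant $C$, in the sense of upper derivatives,
$$\frac{d}{dt}|\delta e|\le-a|\delta e|+C|e|\,(|\delta e|+|\delta z|),$$
$$\Big|\frac{d}{dt}\delta z\Big|\le C|\delta e|+C|e|\,(|\delta e|+|\delta z|).$$
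The quantity $H=|\delta z|+(C/a)|\delta e|$ then satisfies $\dot H\le C'|e|H$. It is uniformly bounded, because $|e|$ is integrable.

The first inequality now gives $|\delta e|=O((1+t)\exp(-at))$. The second shows that $\delta z$ converges, uniformly in the start. Hence $z(t)\to z_\infty$ in $C^1$.

Every point with $e=0$ is an equilibrium, so $z_\infty(0,z)=z$. The map $z_\infty$ is therefore a submersion near $(0,V^0)$, and so is its component $y_\infty$. Thus $\{y_\infty=0\}$ is a $C^1$ submanifold of codimension $d-J>0$ and has measure zero.

For every other nearby start, $\theta_\infty$ is small and nonzero. By (1), $w_{\theta_\infty}\ne0$, and so $Q_{\theta_\infty}\ne P$. ∎
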